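\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{AS}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sig}{sigmoid}

\begin{document}

\title{Optimal Stability of Graph Recurrent Neural Networks: Linear in the Sequence Length, Quadratic with Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graph recurrent neural network (GRNN) applies the same graph filters at every step, so an error in the graph affects its state repeatedly. Ruiz, Gama and Ribeiro bounded the output error caused by a relative perturbation of size $\eps$ by $\cO(t^2\eps)$ after $t$ steps, and by $\cO(t^4\eps)$ for gated GRNNs. We halve both exponents. On any given undirected graph, for filters of height one and nondecreasing activations such as the ReLU, the first order error is $\cO(t\eps)$ without gates and $\cO(t^2\eps)$ with time or node gates. The constants are explicit, and we assume neither a strict contraction nor a bounded state. If the constant must be independent of the graph, the exponents are $3/2$ and $5/2$. For arbitrary normalized Lipschitz activations they are $2$ and $3$. Networks on two nodes show that all six exponents are optimal.
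\end{abstract}

\section{Introduction}

Graph recurrent neural networks (GRNNs) process sequences of graph signals through a hidden state that is updated by graph filters and a pointwise nonlinearity \cite{seo,dcrnn,ruiz}. The graph is usually an estimate, so one needs to know how its errors propagate to the output. For feedforward graph neural networks, Gama, Bruna and Ribeiro \cite{gama} showed that integral Lipschitz filters give stability to relative perturbations. Ruiz, Gama and Ribeiro \cite[Theorems 1 and 2]{ruiz} extended this to GRNNs. Their stability constant grows as $t^2$ with the sequence length $t$, and as $t^4$ in the presence of gates. The output itself has norm at most $t$, so their first bound is informative only for $t\ll1/\eps$, where $\eps$ is the size of the perturbation.

The quadratic rate has a simple origin. The state can have norm of order $t$, so each of the $t$ updates can add an error of order $t\eps$. Our main result, Theorem \ref{thm:main}, shows that these errors cannot add up coherently. To first order in $\eps$, the total error is at most a constant times $\eps\sum_{s\le t}\|x_s\|$, where the $x_s$ are the inputs and the constant does not depend on $t$. For this we require that the slopes of the activation stay away from $-1$, which is true of every nondecreasing activation and cannot be dispensed with. Theorem \ref{thm:gated} shows that sigmoid gates cost one further power of $t$ rather than two. Table \ref{tab} collects the resulting exponents, all of which we prove to be optimal.

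\begin{table}[t]
\centering
\caption{Exponent of $t$ in the first order stability constant. The last three columns are optimal. AS\ref{as4} is the slope condition.}
\label{tab}
\begin{tabular}{l|c|ccc}\hline
 & \cite{ruiz} & Without & With AS\ref{as4}, & With AS\ref{as4},\\
 & & AS\ref{as4} & all graphs & given graph\\ \hline
No gates & $2$ & $2$ & $3/2$ & $1$\\
Time or node gates & $4$ & $3$ & $5/2$ & $2$\\ \hline
\end{tabular}
\end{table}

Later work on the stability of spatiotemporal architectures includes \cite{hadou,sabbaqi}, which treat convolutional models without a recurrent state. For recurrent models, a strict contraction gives bounds that are uniform in time \cite{miller}, but it also forces exponential forgetting. Closest to Theorem \ref{thm:main} is a bound of Jebali, Battiloro and Isufi \cite[Theorem 1]{storm} for a simplicial LSTM, which is linear in $t$ when the state map is nonexpansive. Their states are bounded by construction, so each update adds an error of order $\eps$ only. The same reasoning applies to GRNNs with bounded activations, but not to the unbounded states that are responsible for the quadratic rate in \cite{ruiz}.

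Our proofs borrow several ideas. That trajectories of arbitrary products of relaxed projections have finite length is known from Beyn, Elsner and Vladimirov \cite{beyn,vladimirov} and from G\"unt\"urk and Thao \cite{gunturk}. Lemma \ref{lem:length} is a quantitative version of this fact, and its induction over blocks follows a pattern used in \cite{meshulam,gunturk}. The slope condition and the reduction to extreme diagonal matrices appear in Combettes and Pesquet \cite{combettes}. Proposition \ref{prop:uniform} uses a matrix form of Glaeser's inequality \cite{glaeser}. Zucchet and Orvieto \cite{zucchet} observed that a sigmoid forget gate can offset the sensitivity caused by long memory, and Lemma \ref{lem:gate} is a worst case bound of this kind for nonlinear recurrences.

Section \ref{sec:model} recalls the model. Sections \ref{sec:stab} and \ref{sec:gated} state the upper bounds without and with gates, Section \ref{sec:examples} gives the matching examples, and Section \ref{sec:concl} concludes. The upper bounds are proved in the appendices.

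\section{Graph Recurrent Neural Networks}\label{sec:model}

An undirected graph with $N$ nodes is represented by a symmetric graph shift operator (GSO) $S\in\R^{N\times N}$. A graph filter is a matrix $f(S)$, where the polynomial $f$ is called its frequency response. We consider single-feature GRNNs, as do the stability theorems of \cite{ruiz}. Given responses $a,b,c$ and inputs $x_t\in\R^N$, the state and the output are
\begin{equation}\label{eq:grnn}
z_t=\sigma(Ax_t+Bz_{t-1}),\qquad y_t=\rho\big(c(S)z_t\big),
\end{equation}
where $A=a(S)$, $B=b(S)$, and $\sigma,\rho$ act entrywise. A tilde marks the same quantities computed on a second GSO $\tilde S$ from the same inputs. Unmarked norms are Euclidean or spectral, and
\[
X_t=\|x_1\|+\dots+\|x_t\|,\qquad X_0=0 .
\]

\section{Stability of GRNNs}\label{sec:stab}

We use the perturbation model and the filter class of \cite{gama,ruiz}. Since GRNNs are permutation equivariant \cite[Proposition 1]{ruiz}, we assume that the nodes of the two graphs have already been matched.

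\begin{definition}[Relative perturbation]\label{def:pert}
The GSO $\tilde S$ is a relative perturbation of $S$ of size $\eps\le1$ if $\tilde S=S+ES+SE$ for a symmetric $E$ with $\|E\|\le\eps$. Its misalignment is $\delta=(\|U-V\|+1)^2-1$, where $U$ and $V$ are orthogonal eigenvector matrices of $E$ and $S$.
\end{definition}

\begin{definition}[Integral Lipschitz filters]
A response $f$ is integral Lipschitz with constant $C$ on an interval $\cI$ if
\[
|\lambda+\lambda'|\,|f(\lambda)-f(\lambda')|\le2C|\lambda-\lambda'|\quad\text{for all }\lambda,\lambda'\in\cI .
\]
\end{definition}

In \cite{ruiz} this is required on all of $\R$. We work on an interval so that nonconstant polynomials qualify. With this change, the first three assumptions below are those of \cite{ruiz}, where the height of a filter is understood as the supremum of $|f|$. Theorem \ref{thm:main} also covers the weaker reading in which only the operator norms on the two graphs are bounded.

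\begin{assumption}\label{as1}
The responses $a,b,c$ are integral Lipschitz with constant $C$ and have modulus at most one on an open interval $\cI$ that contains the eigenvalues of $S$ and $\tilde S$.
\end{assumption}
\begin{assumption}\label{as2}
The functions $\sigma,\rho$ are $1$-Lipschitz and vanish at zero.
\end{assumption}
\begin{assumption}\label{as3}
We have $z_0=0$ and $\|x_t\|\le1$ for all $t$, so that $X_t\le t$.
\end{assumption}

Put $L=2C(1+\delta\sqrt N)$. Theorem 1 of \cite{ruiz} states that, up to terms of second order in $\eps$,
\begin{equation}\label{eq:old}
\|y_t-\tilde y_t\|\le\tfrac12L\,(t^2+3t)\,\eps .
\end{equation}
Section \ref{sec:examples} shows that the exponent $2$ is attained by $\sigma(u)=|u|$. To lower it, some assumption must therefore be added.

\begin{assumption}\label{as4}
There is $\kappa\in[0,1)$ such that $\sigma(v)-\sigma(u)\ge-\kappa(v-u)$ whenever $u<v$.
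\end{assumption}

The ReLU, the leaky ReLU, $\tanh$ and the identity satisfy AS\ref{as4} with $\kappa=0$. Our constant depends on the signals that the state filter does not attenuate.

\begin{definition}[Memory constant]\label{def:memory}
Let $B$ be symmetric with $\|B\|\le1$. Let $\cW=\ker(I-B^2)$ and $r=\dim\cW$, and let the columns of $W\in\R^{N\times r}$ be an orthonormal basis of $\cW$. Let $\gamma$ be the smallest nonzero eigenvalue of $I-B^2$. Let $\mu$ be the smallest nonzero singular value among all matrices formed by a subset of the $2N$ rows of $\left[\begin{smallmatrix}W\\BW\end{smallmatrix}\right]$. Set $\gamma=1$ if $r=N$ and $\mu=1$ if $r=0$. The memory constant of $B$ is
\begin{equation}\label{eq:Gamma}
\Gamma=\frac{14}{\gamma}\sqrt{\frac{1+\kappa}{1-\kappa}}\left(\frac{20}{\mu\sqrt{1-\kappa^2}}\right)^{r}.
\end{equation}
\end{definition}

This constant is always finite. From now on, constants hidden in $\cO(\cdot)$ may depend on $S$ and on the network, but not on $t$, $E$, $\eps$ or the inputs.

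\begin{theorem}[Linear stability of GRNNs]\label{thm:main}
Let $\tilde S$ be a relative perturbation of $S$ of size $\eps$. Under AS\ref{as1}--AS\ref{as4}, for every $t\ge1$,
\begin{equation}\label{eq:main}
\|y_t-\tilde y_t\|\le L\,(\Gamma+2)\,X_t\,\eps+\cO(tX_t\eps^2).
\end{equation}
If $|a|,|b|,|c|\le1$ is assumed only at the eigenvalues of $S$ and $\tilde S$, then \eqref{eq:main} holds with the additional term $C_\star t(t-1)\eps$. Here $C_\star\le C$ is the largest value of $|\lambda b'(\lambda)|$ over the eigenvalues $\lambda$ of $S$ with $|b(\lambda)|=1$, and is zero if there are none.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Since $X_t\le t$, the error is $\cO(t\eps+t^2\eps^2)$. Equivalently, the error per unit of accumulated input is $\cO(\eps)$ for all $t\le1/\eps$. At $t=1/\eps$ we obtain an error of order one, whereas \eqref{eq:old} has the order of the largest possible output.

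The second statement identifies the only possible source of quadratic growth, and its coefficient is exact. Indeed, let $v$ be a unit eigenvector whose eigenvalue $\lambda$ attains $C_\star>0$. Take identity activations, $a=c=1$, $x_s=b(\lambda)^sv$ and $E=\pm\eps vv^\Tr$, with the sign that decreases $|b|$. The first order error is then $2C_\star\eps\sum_{j<t}j=C_\star t(t-1)\eps$.

As an example, let $S$ be the Laplacian of a connected graph, and let $b$ be a low-pass response with $b(0)=1$ and $|b|<1$ at the other eigenvalues. Then $C_\star=0$, $r=1$ and $\mu=N^{-1/2}$, so $\Gamma=280\sqrt N/\gamma$ for the ReLU. We have not optimized numerical factors. In general $\Gamma$ can be large, and for unit inputs \eqref{eq:main} improves on \eqref{eq:old} once $t>2\Gamma+1$. The next bound has a larger exponent, but its constant is the same for all graphs.

\begin{proposition}[Uniform stability]\label{prop:uniform}
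Assume AS\ref{as1}--AS\ref{as4}, and let $\cK\subset\cI$ be a compact interval. There is $K_0$, depending only on $a,b,c,\kappa,\cK$ and $\cI$, such that for every $N$ and all symmetric $S,\tilde S$ with eigenvalues in $\cK$,
\begin{equation}\label{eq:uniform}
\|y_t-\tilde y_t\|\le K_0\sqrt t\,X_t\,\|S-\tilde S\| .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

For a relative perturbation $\|S-\tilde S\|\le2\|S\|\eps$, so \eqref{eq:uniform} is of order $t^{3/2}\eps$, with no remainder.

\section{Gated GRNN Architectures}\label{sec:gated}

\subsection{Time and node gating}

A gated GRNN keeps the output map in \eqref{eq:grnn} and updates its state by
\begin{equation}\label{eq:gated}
z_t=\sigma\big(\hat Q_tAx_t+\check Q_tBz_{t-1}\big).
\end{equation}
The input gate is $\hat Q_t=\diag(\sig(\hat\theta_t))$, with logits $\hat\theta_t=\hat\Phi_S(\hat z_t)\in\R^N$. The gate state $\hat z_t$ follows an ungated recurrence \eqref{eq:grnn} driven by $x_t$, with its own filters and activation. The forget gate $\check Q_t$ is defined in the same way. The following assumption combines AS6 and AS7 of \cite{ruiz}.

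\begin{assumption}\label{as5}
Both logit maps $\Phi\in\{\hat\Phi,\check\Phi\}$ satisfy
\[
\|\Phi_S(z)-\Phi_{\tilde S}(z')\|_\infty\le\phi_1\|z-z'\|+\phi_2\eps\|z\| .
\]
\end{assumption}

In time gating, $\Phi_S(z)=(w^\Tr z)\mathbf 1$, and AS\ref{as5} holds with $\phi_1=\|w\|$ and $\phi_2=0$. In node gating, $\Phi_S$ is a graph filter, and AS\ref{as5} holds because polynomials are Lipschitz on bounded sets of matrices.

\subsection{Stability}

\begin{theorem}[Quadratic stability of gated GRNNs]\label{thm:gated}
Let $\tilde S$ be a relative perturbation of $S$ of size $\eps$. Assume AS\ref{as5}, and assume AS\ref{as1}--AS\ref{as3} for the main recurrence and both gate recurrences. Then
\begin{align}
\|y_t-\tilde y_t\|\le{}&\tfrac12L(t^2+3t)\eps+\tfrac34(\phi_2+\phi_1L\Gamma_t)\,t^2\eps\notag\\
&+\cO(t^3\eps^2)\label{eq:gatedbound}
\end{align}
with $\Gamma_t=(t+1)/2$. If the activations of the gate recurrences satisfy AS\ref{as4}, the following also hold.
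\begin{enumerate}
\item[(i)] Inequality \eqref{eq:gatedbound} is true with $\Gamma_t=1+\max\{\hat\Gamma,\check\Gamma\}$, where $\hat\Gamma,\check\Gamma$ are the memory constants of the two gate recurrences.
\item[(ii)] If the eigenvalues of $S,\tilde S$ lie in a compact interval $\cK\subset\cI$, then $\|y_t-\tilde y_t\|\le K_1t^{5/2}\eps$, where $K_1$ depends only on the responses, $\kappa,\phi_1,\phi_2,\cK$ and $\cI$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:gated}.
\end{proof}

Part (i) saves two powers of $t$ over \cite[Theorem 2]{ruiz}. One comes from applying Theorem \ref{thm:main} to the gate states. The other comes from the sigmoid: a forget gate responds to its logit only while it is erasing the state, and the total amount that can be erased is limited by the inputs.

\begin{remark}
For other gating mechanisms the first saving remains. Suppose that the gated input and state operators are linear, have norm at most one, and are Lipschitz functions of the GSO and the logits. Lemma \ref{lem:basic} and \eqref{eq:logits} then give a first order bound $\cO(t^3\eps)$ under AS\ref{as4}. This includes edge gating whenever the edge-gated filters have norm at most one. We do not claim optimality in that case.
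\end{remark}

\section{Extremal Examples}\label{sec:examples}

A dot denotes the derivative of a perturbed quantity with respect to $\eps$ at $\eps=0$.

\begin{proposition}[Optimality]\label{prop:lower}
Let $\alpha$ be an entry in the last three columns of Table \ref{tab}. There is a network on two nodes that satisfies the corresponding assumptions, and a constant $K_2>0$, such that for every even $t\ge4$ some input sequence gives $\|\dot y_t\|\ge K_2t^\alpha$. The graph is independent of $t$, except in the column for all graphs, where its eigenvalues lie in $[1,3/2]$.
\end{proposition}

The next two subsections prove this. Throughout, $c=1$, $\rho$ is the ReLU, $e_1,e_2$ is the standard basis, and $H=e_1e_2^\Tr+e_2e_1^\Tr$. The polynomial $\psi(\lambda)=(3\lambda-\lambda^3)/2$ satisfies $|\psi|\le1$ on $(-2,2)$ and $\psi(\pm1)=\pm1$.

\subsection{Networks without gates}

\emph{Example 1: exponent $1$.} Take the ReLU, $S=I$, $E=\eps e_1e_1^\Tr$, $a(\lambda)=\lambda/2$ and $b=1$. For $x_s=e_1$ we get $\tilde y_t-y_t=t\eps e_1$.

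\emph{Example 2: exponent $3/2$.} Take the ReLU, $S=\diag(\lambda,1)$ with $\lambda=1+t^{-1/2}$, $E=\eps e_1e_1^\Tr$, $a=1$ and $b=\psi$. Then $\psi(\lambda)\ge1-2/t$, so $\psi(\lambda)^j\ge1/16$ for $j\le t$. Also $\dot\lambda\,\psi'(\lambda)=2\lambda\psi'(\lambda)\le-6t^{-1/2}$. For $x_s=e_1$ we have $y_t=\sum_{j<t}\psi(\lambda)^je_1$, and hence $\|\dot y_t\|\ge\frac3{16}\sqrt t\,(t-1)$.

\emph{Example 3: exponent $2$.} Take $\sigma(u)=|u|$, $S=\diag(2,0)$, $E=\eps H$ and $a(\lambda)=b(\lambda)=\psi(\lambda-1)$. Then $B=\diag(1,-1)$, and $\dot B=2H$ by \eqref{eq:DK}. If the inputs have positive entries, then $z_s=x_1+\dots+x_s$. For small $\eps$ the signs of the preactivations do not change, so $\tilde z_s=B\tilde B(\tilde z_{s-1}+x_s)$. Therefore
\begin{equation}\label{eq:rotation}
\dot z_s=2BH(z_1+\dots+z_s).
\end{equation}
A constant unit input gives $\|\dot y_t\|=t(t+1)$.

\subsection{Networks with gates}

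For the main recurrence take the ReLU, $a=b=1$ and input logits equal to zero. Let $t=2n$, and let the inputs be nonnegative with $[x_s]_1\ge2/3$ for $s\le n$. If $\theta_s$ is the forget logit of node $1$ and $q_s=\sig(\theta_s)$, then
\[
[y_t]_1=\frac12\sum_{j=1}^t[x_j]_1\prod_{s=j+1}^tq_s .
\]
Suppose that $\theta_s\ge\min\{s,t-s\}/16$, that $\theta_t=0$, and that the $\dot\theta_s$ are all nonnegative or all nonpositive. Each product is then at least $\pi_0=\prod_{k\ge0}\sig(k/16)^2>0$. For $j<t$ its logarithmic derivative $\sum_{s>j}(1-q_s)\dot\theta_s$ has modulus at least $|\dot\theta_t|/2$. Summing over $j\le n$ gives
\begin{equation}\label{eq:amplify}
\|\dot y_t\|\ge\pi_0\,t\,|\dot\theta_t|/12 .
\end{equation}

Use the time gate $\theta_s=3([\check z_s]_1-[\check z_s]_2)$, and take $S$, $E$ and the recurrence for $\check z_s$ from one of the examples. The input has one value for $s\le n$ and another for $s>n$.
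\begin{itemize}
\item In Example 1, use $e_1$ and then $e_2$. Then $\theta_s=\frac32\min\{s,t-s\}$ and $\dot\theta_s=3\min\{s,n\}$.
\item In Example 2, use $e_1$ and then $\omega e_2$, where $\omega=\frac1n\sum_{j=n}^{t-1}\psi(\lambda)^j\in[1/16,1]$. We have $[\check z_s]_1\ge s/16$ for $s\le n$, and $[\check z_s]_1\ge[\check z_t]_1=\omega n$ for $s\ge n$, while $[\check z_s]_2=\omega\max\{s-n,0\}$. Moreover $\dot\theta_s\le0$ and $|\dot\theta_t|\ge\frac98n^2t^{-1/2}$.
\item In Example 3, use $\frac13(2,1)^\Tr$ and then $\frac13(1,2)^\Tr$. Then $\theta_s=\min\{s,t-s\}$, and \eqref{eq:rotation} gives $\dot\theta_s=3s(s+1)$.
\end{itemize}
In each case \eqref{eq:amplify} applies, and it gives the exponents $2$, $5/2$ and $3$. This proves Proposition \ref{prop:lower}.

Node gates also attain the exponent in Theorem \ref{thm:gated}(i). Take $S=H$, $E=\eps I$, a ReLU gate recurrence with both responses equal to $1$, the logits $(I-S)\check z_s$, and the inputs $e_1$ and then $e_2$. Now $\theta_s=\min\{s,t-s\}$ and $\dot\theta_s=-2\max\{s-n,0\}$.

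\section{Conclusions}\label{sec:concl}

On a given undirected graph, a GRNN with filters of height one and a nondecreasing activation has a first order error that is at most proportional to its accumulated input. Time and node gates add one power of the sequence length. We have also determined the optimal exponents when the graph or the activation is unrestricted. The analysis concerns single-feature networks and relies on the symmetry of the state filter. We have not determined whether the exponential dependence of $\Gamma$ on $r$ is necessary.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first record the elementary estimate behind \eqref{eq:old}. A contraction is a matrix of norm at most one.

\begin{lemma}\label{lem:basic}
Assume AS\ref{as2} and AS\ref{as3}. Let $z_s=\sigma(A_sx_s+B_sz_{s-1})$ and $z'_s=\sigma(A'_sx_s+B'_sz'_{s-1})$, where all matrices are contractions and $\|A_s-A'_s\|,\|B_s-B'_s\|\le\beta$. Then $\|z_t\|,\|z'_t\|\le X_t$ and $\|z_t-z'_t\|\le\beta t(t+1)/2$.
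\end{lemma}
\begin{proof}
We have $\|z_s\|\le\|x_s\|+\|z_{s-1}\|$, and likewise for $z'_s$. Hence $\|z_s-z'_s\|\le\|z_{s-1}-z'_{s-1}\|+\beta s$.
\end{proof}

In the next two lemmas $B$ is a symmetric contraction, and $\cW,r,\gamma,\mu$ are as in Definition \ref{def:memory}. Put $R=(I-B^2)^{1/2}$ and
\[
\nu=\sqrt{\frac{1-\kappa}{1+\kappa}},\quad m=\mu\sqrt{1-\kappa^2},\quad\Lambda_k=\frac2{\sqrt\gamma}\Big(\frac{20}m\Big)^k .
\]
Then $\gamma,\nu,m\in(0,1]$ and $\Gamma=7\Lambda_r/(\nu\sqrt\gamma)$. Call a matrix \emph{admissible} if it is diagonal with entries in $[-\kappa,1]$.

\begin{lemma}[Finite length]\label{lem:length}
Let $w_s=D_sBw_{s-1}$ with admissible $D_s$, and let
\[
\ell_s=\big(\|Rw_{s-1}\|^2+\nu^2\|(I-D_s)Bw_{s-1}\|^2\big)^{1/2}.
\]
Then for every $n$,
\[
\sum_{s=1}^n\ell_s^2\le\|w_0\|^2,\qquad\sum_{s=1}^n\ell_s\le\min\{\sqrt n,\Lambda_r\}\|w_0\| .
\]
\end{lemma}
\begin{proof}
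For $d\in[-\kappa,1]$ we have $\nu^2(1-d)^2\le1-d^2$, with equality at both endpoints. Hence $\ell_s^2\le\|w_{s-1}\|^2-\|w_s\|^2$. This gives the first bound, and Cauchy--Schwarz gives the bound with $\sqrt n$. It remains to prove the bound with $\Lambda_r$.

\emph{Step 1: reduction.} As a function of any one matrix $D_j$, each $\ell_s$ is the norm of an affine function. The sum $\sum_s\ell_s$ is thus separately convex, and we may assume that $D_s=I-(1+\kappa)\Pi_s$, where $\Pi_s$ is a coordinate projection. Write $B=\Omega T$, where $T=(B^2)^{1/2}$ and $\Omega$ is symmetric, orthogonal and commutes with $B$. Put $v_s=\Omega^sw_s$ and $\Pi'_s=\Omega^s\Pi_s\Omega^s$. Then
\begin{align}
v_s&=M_sv_{s-1},\qquad M_s=\big(I-(1+\kappa)\Pi'_s\big)T,\label{eq:vs}\\
\ell_s^2&=\|Rv_{s-1}\|^2+(1-\kappa^2)\|\Pi'_sTv_{s-1}\|^2\notag\\
&=\|v_{s-1}\|^2-\|v_s\|^2 .\label{eq:ell}
\end{align}

A \emph{segment} is a set $\cJ$ of consecutive steps. Let
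\[
\cW_\cJ=\{u\in\cW:\Pi'_su=0\text{ for all }s\in\cJ\},
\]
and call $r-\dim\cW_\cJ$ the \emph{rank} of $\cJ$. On $\cW$ we have $T=I$ and $\Omega=B$. So for $u\in\cW$, the number $\|\Pi'_su\|$ is the norm of a subvector of $u$ or of $Bu$. By the definition of $\mu$,
\begin{equation}\label{eq:angle}
\sum_{s\in\cJ}\|\Pi'_su\|^2\ge\mu^2\|u\|^2\quad\text{for }u\in\cW\cap\cW_\cJ^\perp .
\end{equation}
For $s\in\cJ$, both $M_s$ and $M_s^\Tr$ fix $\cW_\cJ$ pointwise. During $\cJ$, the component of a trajectory in $\cW_\cJ$ is therefore constant. The orthogonal component is again a trajectory, with the same values $\ell_s$.

Put $g_k=\sqrt\gamma\,(m/4)^k$. We claim that, for any trajectory of \eqref{eq:vs} that enters a nonempty segment $\cJ$ of rank at most $k$ at $v\perp\cW_\cJ$ and leaves it at $v'$,
\begin{equation}\label{eq:claim}
\sum_{s\in\cJ}\ell_s^2\ge g_k^2\|v\|^2,\qquad\sum_{s\in\cJ}\ell_s\le\Lambda_k\big(\|v\|-\|v'\|\big).
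\end{equation}
The lemma follows by taking $k=r$ and $\cJ=\{1,\dots,n\}$, after removing the component in $\cW_\cJ$.

We use induction on $k$. If $k=0$, the trajectory is orthogonal to $\cW$, so $\ell_s\ge\sqrt\gamma\|v_{s-1}\|$. Together with $\ell_s^2\le2\|v_{s-1}\|(\|v_{s-1}\|-\|v_s\|)$, this gives \eqref{eq:claim}. Now let $k\ge1$. We may assume that $\cJ$ has rank exactly $k$.

\emph{Step 2: one block.} A \emph{block} is a subsegment of $\cJ$ of rank $k$ whose rank drops when one of its end steps is removed. Call this step $j$ and the rest of the block $\cJ'$. If $\cJ'$ is empty, regard $j$ as the last step. Let the trajectory enter the block at $u$ and leave it at $u'$, and put $\cE=\|u\|^2-\|u'\|^2$. It enters $\cJ'$ at $\xi+\zeta$ and leaves it at $\xi+\zeta'$, where $\xi\in\cW_{\cJ'}$ and $\zeta,\zeta'\perp\cW_{\cJ'}$.

The block has the same rank as $\cJ$, so its subspace is $\cW_\cJ$. The trajectory and $\zeta$ are orthogonal to $\cW_\cJ$, hence so is $\xi$. Applying \eqref{eq:angle} to the block gives $\|\Pi'_j\xi\|\ge\mu\|\xi\|$. If $j$ is the last step, \eqref{eq:ell} gives
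\[
\ell_j\ge\sqrt{1-\kappa^2}\,\|\Pi'_j(\xi+T\zeta')\| .
\]
If $j$ is the first step, then $\Pi'_j(\xi+\zeta)=-\kappa\Pi'_jTu$, so
\[
\ell_j\ge\sqrt{1-\kappa^2}\,\|\Pi'_j(\xi+\zeta)\| .
\]
In both cases $m\|\xi\|\le\ell_j+\|\zeta\|$ and $\|u\|\le\|\xi\|+\|\zeta\|+\ell_j$. Thus
\begin{equation}\label{eq:block}
m\|u\|\le2\ell_j+2\|\zeta\| .
\end{equation}
We have $\ell_j\le\sqrt\cE$ and $g_{k-1}\|\zeta\|\le\sqrt\cE$. The latter is the induction hypothesis if $\cJ'$ is nonempty, and follows from $\ell_j\ge\|R\zeta\|$ otherwise. Since $g_{k-1}\le1$, \eqref{eq:block} yields
\begin{equation}\label{eq:loss}
g_k\|u\|\le\sqrt\cE .
\end{equation}

Let $h=\|\zeta\|-\|\zeta'\|$. Then $0\le h\le\|\zeta\|$ and $\cE\ge\ell_j^2+h\|\zeta\|$. By \eqref{eq:block} and \eqref{eq:loss},
\[
m\|u\|h\le\ell_j^2+h^2+2h\|\zeta\|\le3\cE,\qquad g_k\|u\|\ell_j\le\cE .
\]
Also $\cE\le2\|u\|(\|u\|-\|u'\|)$. By the induction hypothesis on $\cJ'$, the sum of $\ell_s$ over the block is at most
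\begin{align}
\Lambda_{k-1}h+\ell_j&\le\Big(\frac{6\Lambda_{k-1}}m+\frac2{g_k}\Big)\big(\|u\|-\|u'\|\big)\notag\\
&\le\tfrac12\Lambda_k\big(\|u\|-\|u'\|\big),\label{eq:blocklength}
\end{align}
because $12\cdot20^{k-1}+2\cdot4^k\le20^k$. If $u=0$, all these terms vanish.

\emph{Step 3: covering by blocks.} Repeatedly cut from $\cJ$ its shortest initial subsegment of rank $k$. This produces at least one block and leaves a remainder of rank less than $k$. The remainder lies in the shortest final subsegment of $\cJ$ of rank $k$, which is also a block. Inequality \eqref{eq:loss} for the first block gives the first part of \eqref{eq:claim}. Norms do not increase along the trajectory, so by \eqref{eq:blocklength} the disjoint blocks contribute at most $\frac12\Lambda_k(\|v\|-\|v'\|)$ to $\sum_s\ell_s$. The final block contributes at most the same amount. This gives the second part.
\end{proof}

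The next lemma groups the updates in pairs. This replaces $\tilde B-B$ by $\tilde B^2-B^2$, whose compression to $\cW$ will turn out to be of second order.

\begin{lemma}[Pairing]\label{lem:pair}
Assume AS\ref{as2}--AS\ref{as4}. Let $A,\tilde A$ be contractions and $B,\tilde B$ symmetric contractions. Fix $t$, and put $\beta=\|\tilde B-B\|$, $G=\tilde B^2-B^2$, $Y=(1+\beta t)X_t$, $\tau=\min\{\sqrt t,\Lambda_r\}$ and $\cT=\{t,t-2,\dots\}\cap[2,t]$. There are vectors $p_s$ with $\|p_s\|\le1$ such that
\begin{align}
\|z_t-\tilde z_t\|\le{}&\|\tilde A-A\|X_t+(2\tau/\nu+2)\beta Y\notag\\
&+\sum_{s\in\cT}|\langle p_s,G\tilde z_{s-2}\rangle|,\label{eq:pair}
\end{align}
and, with sums over $s\in\cT$,
\begin{align}
\textstyle\sum\|Rp_s\|&\le\tau,&\textstyle\sum\|R\tilde z_{s-2}\|&\le\tau Y,\label{eq:l1}\\
\textstyle\sum\|Rp_s\|^2&\le1,&\textstyle\sum\|R\tilde z_{s-2}\|^2&\le Y^2 .\label{eq:l2}
\end{align}
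\end{lemma}
\begin{proof}
Let $\Delta=\tilde B-B$ and $d_s=\tilde z_s-z_s$. The difference quotients of $\sigma$ lie in $[-\kappa,1]$, so there are admissible $D_s$ with
\[
d_s=D_s\big(Bd_{s-1}+\Delta\tilde z_{s-1}+(\tilde A-A)x_s\big).
\]
Choose a unit vector $e$ with $\langle e,d_t\rangle=\|d_t\|$, and put $p_t=D_te$ and $p_{s-1}=D_{s-1}Bp_s$. Unrolling the recurrence gives
\[
\|d_t\|=\sum_{s=1}^t\langle p_s,(\tilde A-A)x_s\rangle+\sum_{s=1}^t\alpha_s ,
\]
where $\alpha_s=\langle p_s,\Delta\tilde z_{s-1}\rangle$. The first sum is at most $\|\tilde A-A\|X_t$. Lemma \ref{lem:length}, applied to $p_t,p_{t-1},\dots,p_1$, gives the bounds on $p_s$ in \eqref{eq:l1} and \eqref{eq:l2}, as well as
\begin{equation}\label{eq:pvar}
\sum_{s=2}^t\|p_{s-1}-Bp_s\|\le\tau/\nu .
\end{equation}

Since $\sigma(0)=0$, there are also admissible $D'_s$ with
\[
\tilde z_s=D'_sB\tilde z_{s-1}+f_s,\qquad f_s=D'_s(\tilde Ax_s+\Delta\tilde z_{s-1}).
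\]
By Lemma \ref{lem:basic}, $\sum_{s\le t}\|f_s\|\le Y$. With the $D'_s$ held fixed, this recurrence is linear. So $\tilde z$ is a sum of trajectories as in Lemma \ref{lem:length}, the $j$th of which starts from $f_j$ at time $j$. The triangle inequalities in $\ell^1$ and $\ell^2$ give the bounds on $\tilde z$ in \eqref{eq:l1} and \eqref{eq:l2}. They also give $\sum_{s\le t}\|(I-D'_s)B\tilde z_{s-1}\|\le\tau Y/\nu$. Because
\[
\tilde z_s-\tilde B\tilde z_{s-1}=(D'_s-I)B\tilde z_{s-1}+f_s-\Delta\tilde z_{s-1},
\]
it follows that
\begin{equation}\label{eq:zvar}
\sum_{s=1}^t\|\tilde z_s-\tilde B\tilde z_{s-1}\|\le(\tau/\nu+2)Y .
\end{equation}

Finally, $\alpha_1=0$, so $\sum_{s\le t}\alpha_s=\sum_{s\in\cT}(\alpha_s+\alpha_{s-1})$. Since $G=\Delta\tilde B+B\Delta$,
\begin{align*}
\alpha_s+\alpha_{s-1}={}&\langle p_s,G\tilde z_{s-2}\rangle+\langle p_s,\Delta(\tilde z_{s-1}-\tilde B\tilde z_{s-2})\rangle\\
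&+\langle p_{s-1}-Bp_s,\Delta\tilde z_{s-2}\rangle .
\end{align*}
Sum over $\cT$ and use \eqref{eq:pvar}, \eqref{eq:zvar} and $\|\tilde z_{s-2}\|\le Y$ to obtain \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work under the weaker hypothesis of the second statement. Let $P$ be the orthogonal projection onto $\cW$, and split
\[
G=PGP+(I-P)G+PG(I-P).
\]
We have $\|G\|\le2\beta$ and $\|(I-P)w\|\le\|Rw\|/\sqrt\gamma$. By \eqref{eq:l1}, the last two parts of $G$ contribute at most $4\beta\Lambda_rY/\sqrt\gamma$ to the sum in \eqref{eq:pair}. Since $\Lambda_r\ge2$, we have $2\Lambda_r/\nu+2+4\Lambda_r/\sqrt\gamma\le\Gamma$. Also $\sum_{s\in\cT}X_{s-2}\le\frac12\sum_{s<t}X_s$. This gives the nonasymptotic bound
\begin{align}
\|z_t-\tilde z_t\|\le{}&\big(\|\tilde A-A\|+\Gamma\beta(1+\beta t)\big)X_t\notag\\
&+\tfrac12\|PGP\|\sum_{s<t}X_s .\label{eq:state}
\end{align}

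Let $\lambda_i$ be the eigenvalues of $S$, and let $E_{ij}$ be the entries of $V^\Tr EV$. For a polynomial $f$, the Daleckii--Krein formula \cite[Section V.3]{bhatia} says that, up to a matrix of norm $\cO(\eps^2)$, the matrix $V^\Tr(f(\tilde S)-f(S))V$ has entries
\begin{equation}\label{eq:DK}
f[\lambda_i,\lambda_j]\,(\lambda_i+\lambda_j)\,E_{ij}.
\end{equation}
Here $f[\lambda,\lambda']$ is the divided difference, which equals $f'(\lambda)$ if $\lambda=\lambda'$. For $f\in\{a,b,c\}$ this gives the filter bound of \cite{gama},
\begin{equation}\label{eq:filter}
\|f(\tilde S)-f(S)\|\le L\eps+\cO(\eps^2).
\end{equation}
Indeed, the factor multiplying $E_{ij}$ in \eqref{eq:DK} has modulus at most $2C$. If $E=U\Sigma U^\Tr$, then $V^\Tr EV$ is the sum of the diagonal matrix $\Sigma$ and a matrix of norm at most $\delta\eps$. The former contributes at most $2C\eps$. The latter contributes at most $2C\delta\sqrt N\eps$, as one sees by passing to Frobenius norms.

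Now apply \eqref{eq:DK} to $f=b^2$. The compression to $\cW$ retains the indices with $b(\lambda_i)^2=b(\lambda_j)^2=1$. For these, the entry \eqref{eq:DK} vanishes if $\lambda_i\ne\lambda_j$, and equals $4\lambda_ib(\lambda_i)b'(\lambda_i)E_{ij}$ if $\lambda_i=\lambda_j$. The first order part of $PGP$ is therefore block diagonal, and each block is a multiple of a compression of $E$. Hence
\begin{equation}\label{eq:PGP}
\|PGP\|\le4C_\star\eps+\cO(\eps^2).
\end{equation}
Insert \eqref{eq:filter} and \eqref{eq:PGP} in \eqref{eq:state}, and use $\sum_{s<t}X_s\le\min\{t(t-1)/2,\,tX_t\}$. We obtain
\begin{equation}\label{eq:statefinal}
\|z_t-\tilde z_t\|\le L(\Gamma+1)X_t\eps+C_\star t(t-1)\eps+\cO(tX_t\eps^2).
\end{equation}
The second statement of the theorem follows from \eqref{eq:filter} and
\begin{equation}\label{eq:output}
\|y_t-\tilde y_t\|\le\|z_t-\tilde z_t\|+\|c(\tilde S)-c(S)\|X_t .
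\end{equation}
Under AS\ref{as1}, every eigenvalue with $|b(\lambda)|=1$ is an interior extremum of $b$ on $\cI$. So $b'(\lambda)=0$ and $C_\star=0$, which proves \eqref{eq:main}.
\end{proof}

\section{Proof of Proposition \ref{prop:uniform}}\label{app:uniform}

\begin{proof}
Here $\lesssim$ hides constants with the dependence allowed for $K_0$. Let $h=\|\tilde S-S\|$, and assume $h,X_t>0$. Every matrix on the line segment from $S$ to $\tilde S$ has its eigenvalues in $\cK$. By subdividing this segment, we may assume $h\le1/t$. Expanding monomials shows that $\|f(\tilde S)-f(S)\|\lesssim h$ for $f\in\{a,b,c\}$. In Lemma \ref{lem:pair} we thus have $\beta\lesssim h$ and $Y\lesssim X_t$. Since $\tau\le\sqrt t$, the first two terms in \eqref{eq:pair} are $\lesssim\sqrt tX_th$.

For the last term put $F(u)=I-b\big(S+u(\tilde S-S)/h\big)^2$ and $F'=F'(0)$. Then $F(0)=R^2$. Expanding monomials again gives $M\lesssim1$ with
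\[
\|F(u)-R^2-uF'\|\le Mu^2\quad\text{for }|u|\le1 .
\]
By AS\ref{as1} there is $u_0\in(0,1]$, depending only on $\cK$ and $\cI$, such that $F(u)\succeq0$ for $|u|\le u_0$. Take $u=u_0/\sqrt t$. Then $\pm uF'\preceq R^2+Mu^2I$. By polarization, for $\|p\|,\|w\|\le1$,
\[
|\langle p,F'w\rangle|\le\frac1{2u}\big(\|Rp\|^2+\|Rw\|^2+2Mu^2\big).
\]
Apply this to $p_s$ and $\tilde z_{s-2}/Y$, and use \eqref{eq:l2}:
\[
\sum_{s\in\cT}|\langle p_s,F'\tilde z_{s-2}\rangle|\le Y(1/u+Mut)\lesssim\sqrt tX_t .
\]
Finally $G=F(0)-F(h)$, so $\|G+hF'\|\le Mh^2$. This remainder contributes at most $Mh^2tX_t\le MhX_t$. Hence
\begin{equation}\label{eq:stateuniform}
\|z_t-\tilde z_t\|\lesssim\sqrt t\,X_t\,\|\tilde S-S\|,
\end{equation}
and \eqref{eq:output} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:gated}}\label{app:gated}

\begin{lemma}[Sensitivity to the logits]\label{lem:gate}
Assume AS\ref{as2} and AS\ref{as3}. Let $z_s$ and $z'_s$ follow \eqref{eq:gated} with the same contractions $A,B$, and with logits that differ entrywise by at most $\eta$ up to time $t$. Then $\|z_t-z'_t\|\le\frac34t\eta$.
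\end{lemma}
\begin{proof}
For $q=\sig(\theta)$ and $q'=\sig(\theta')$,
\[
q-q'=2\sinh\big((\theta-\theta')/2\big)\sqrt{q(1-q)\,q'(1-q')} .
\]
Since $2q(1-q)\le1-q^2$, the condition $|\theta-\theta'|\le\eta$ implies
\begin{equation}\label{eq:sig}
|q-q'|\le\sinh(\eta/2)\sqrt{(1-q^2)(1-q'^2)} .
\end{equation}
Let $u_s=Bz'_{s-1}$. Unrolling the difference as in Lemma \ref{lem:pair} gives
\[
\|z'_t-z_t\|=\sum_{s=1}^t\big\langle p_s,(\hat Q'_s-\hat Q_s)Ax_s+(\check Q'_s-\check Q_s)u_s\big\rangle .
\]
Here $\|p_t\|\le1$ and $p_{s-1}=D_{s-1}B^\Tr\check Q_sp_s$, where the $D_s$ are diagonal contractions. The sigmoid is $\frac14$-Lipschitz, so the input gates contribute at most $t\eta/4$.

For the forget gates, $\|p_{s-1}\|\le\|\check Q_sp_s\|$ gives
\[
\sum_{s=1}^t\big(\|p_s\|^2-\|\check Q_sp_s\|^2\big)\le1 .
\]
Let $n_s=\|\check Q'_su_s\|\le s-1$. We have $u_1=0$ and $\|u_s\|\le n_{s-1}+1$, so by telescoping
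\[
\sum_{s=1}^t\big(\|u_s\|^2-n_s^2\big)\le\sum_{s=2}^t(2n_{s-1}+1)\le t^2 .
\]
Apply \eqref{eq:sig} at each node and time, and then Cauchy--Schwarz over all nodes and times. The forget gates contribute at most $t\sinh(\eta/2)$.

Finally, divide the line segment between the two logit sequences into $n$ equal parts. Adding the bounds for the parts gives $\|z_t-z'_t\|\le t\eta/4+tn\sinh(\eta/(2n))$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gated}]
Let $\chi$ be the largest difference between corresponding gate states on $S$ and $\tilde S$, over both gates and all times up to $t$. The gate states have norm at most $t$. By AS\ref{as5}, the logits differ entrywise by at most
\begin{equation}\label{eq:logits}
\eta=\phi_1\chi+\phi_2t\eps .
\end{equation}
Let $\beta$ be the largest value of $\|f(\tilde S)-f(S)\|$ over the responses of the three recurrences, including $c$. The logits do not depend on the main state. We may therefore pass from $z_t$ to $\tilde z_t$ by first changing the logits and then changing $A$ and $B$. Lemma \ref{lem:gate} bounds the first change and Lemma \ref{lem:basic} the second. With \eqref{eq:output}, this gives
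\begin{equation}\label{eq:reduction}
\|y_t-\tilde y_t\|\le\tfrac12\beta(t^2+3t)+\tfrac34t(\phi_1\chi+\phi_2t\eps).
\end{equation}
By \eqref{eq:filter}, $\beta\le L\eps+\cO(\eps^2)$. Lemma \ref{lem:basic} gives $\chi\le\beta t(t+1)/2$, which proves \eqref{eq:gatedbound} with $\Gamma_t=(t+1)/2$.

Under AS\ref{as4}, inequality \eqref{eq:statefinal} with $C_\star=0$ gives
\[
\chi\le L\big(1+\max\{\hat\Gamma,\check\Gamma\}\big)t\eps+\cO(t^2\eps^2),
\]
which proves (i). In the setting of (ii), $\|\tilde S-S\|\le2\|S\|\eps$, so Appendix \ref{app:uniform} gives $\beta\lesssim\eps$ and, by \eqref{eq:stateuniform}, $\chi\lesssim t^{3/2}\eps$. Inserting these in \eqref{eq:reduction} proves (ii).
\end{proof}

\end{document}
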